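# Tight Bounds for Fair Range k-Supplier and k-Center Clustering in Randomly Interleaved Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair range $k$-supplier clustering admits a one-pass $(3+\epsilon)$-approximation when all clients arrive before all suppliers. We determine the cost of replacing this requirement by random interleaving. Our model has a parameter $\lambda$ that limits how much earlier suppliers tend to arrive. Every client-first order has $\lambda=0$, and a uniformly random order has $\lambda=1$.

For disjoint groups and distinct clients and suppliers, we give a polynomial-time one-pass algorithm that satisfies every fairness constraint. With probability at least $1-\delta$, it serves all but $\lambda k/\delta$ clients within $3+\epsilon$ times the optimal radius. This number is optimal as $\delta\to0$, including its leading constant. The lower bound holds on the real line, for every finite ratio, and for all algorithms with $o(|F|/k^2)$ bits of memory, where $F$ is the supplier set.

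If few balls of the optimal radius cover the suppliers, no client has to be left out. In particular, fair range $k$-center has a one-pass $(3+\epsilon)$-approximation in uniformly random order. It stores a number of points polynomial in $k$, the number of groups, $1/\epsilon$ and $1/\delta$, and its post-processing time is exponential in $k$. We prove that the ratio 3 is optimal in this setting. The best published ratio in general metrics is $5+\epsilon$, which holds for arbitrary orders.

## 1 Introduction

Many clustering tasks select their centers from a list of candidates and must represent each group of candidates adequately. In fair range $k$-supplier clustering, we select at most $k$ suppliers, with the number from each group lying in a prescribed range. The goal is to minimize the largest distance from a client to the selected set.

Lu, Yue, Wu, Lin and Guo [14] gave a one-pass $(3+\epsilon)$-approximation under the assumption that the clients are streamed first. They asked for memory-efficient algorithms with provable guarantees when clients and suppliers are interleaved. The difficulty is that a supplier can arrive before any client that needs it. At that moment it may be indistinguishable from many useless suppliers, and it cannot be recovered once discarded.

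Randomness alone does not remove this difficulty. Even a single client follows its best supplier with probability $1/2$, so some clients must be given up. We determine how many. The answer depends on neither the number of clients, the number of suppliers, nor the number of groups. In uniformly random order, the threshold is exactly $k$ clients, up to a factor $1+o(1)$.

The reason is a single inequality. Choose representative clients greedily in arrival order, and call a client *lost* if its representative arrives after that representative's optimal supplier. In uniformly random order, the probability that a client is lost is at most the probability that it becomes a representative. There are at most $k$ representatives.

### 1.1 Related Work

**Fair range clustering.** Hochbaum and Shmoys [7] showed that 3 is the optimal polynomial-time ratio for $k$-supplier, unless P = NP. The same ratio is achievable for matroid center [2], for fair $k$-center [9], which was introduced in [11], and for its range and supplier variants [17, 4, 14]. Thejaswi [18] proved that improving on 3 is NP-hard for fair $k$-center. Flow formulations of range constraints appear in [8, 14], and our selection step is a weighted version of them.

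**Large-scale setting.** Kale [10] gave a one-pass $(7+\epsilon)$-approximation and a two-pass $(3+\epsilon)$-approximation for matroid center; see also [3]. Guo et al. [6] obtained $5+\epsilon$ in one pass for fair $k$-center in general metrics. In Euclidean space, Lin et al. [13] report ratio 4.42 in polynomial time and 3.828 in time exponential in $k$. These results allow arbitrary orders, but every candidate center is also a client. The algorithm of [14] handles separate suppliers in client-first order. We take its idea of keeping a nearest supplier for each representative and group, and we run many radii in parallel as in [15].

**Random arrival orders.** Random order is a standard way around worst-case streaming lower bounds [5]. Our main lemma is related to Meyerson's waiting-time argument for online facility location [16] and to the analysis of random greedy independent sets [1].

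### 1.2 Our Contributions

All results below concern disjoint groups and the $\lambda$-bounded orders of Definition 1.

- For distinct clients and suppliers, we give a polynomial-time one-pass algorithm that serves all but $z$ clients within $3+\epsilon$ times the optimum. It fails with probability at most $x=\lambda k/(z+1)$ (Theorem 1). The case $\lambda=z=0$ recovers the approximation guarantee of [14].
- We show that every algorithm with $o(|F|/k^2)$ bits of memory fails with probability at least $x/(1+x)-o(1)$, whatever its ratio. If $z$ is a constant factor below $\lambda k$, its success probability is $e^{-\Omega(k)}+o(1)$ (Theorem 3).
- We serve all clients when few balls of the optimal radius cover the suppliers, using post-processing time exponential in $k$ (Theorem 2). To our knowledge, this gives the first one-pass $(3+\epsilon)$-approximation for metric fair $k$-center in random order with memory polynomial in $k$ and the number of groups.
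- We prove that neither algorithm can have ratio below 3 in small memory, even with unlimited time (Theorem 4).

## 2 Preliminaries and Problem Formulation

The input consists of clients $C$ and suppliers $F$ in a metric space with distance $d$. Different items may share a location. The suppliers are partitioned into groups $F_1,\dots,F_m$ with integer ranges $[\alpha_l,\beta_l]$. A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_l\le|S\cap F_l|\le\beta_l$ for every $l\in[m]$. We assume that a nonempty feasible set exists, and we write

$$R^*=\min_{S\text{ feasible}}\ \max_{c\in C}d(c,S).$$

Fair range $k$-center is the case $F=C$.

Fix an optimal set $S^*$. For each client $c$, fix a nearest supplier $f(c)\in S^*$, taking $f(c)=c$ if $c\in S^*$. A feasible set is an *$(a,z)$-solution* if all but at most $z$ clients are within distance $aR^*$ of it. Note that $R^*$ is always the optimum for serving all clients.

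The parameters $k$, $\alpha_l$ and $\beta_l$ are known in advance, and each item arrives once. Upper bounds count stored points and numbers. Lower bounds count bits.

**Definition 1.** ($\lambda$-bounded order) Each item $v$ receives a random time $\tau_v$, and the stream lists the items by increasing time. Let $H_c(t)=-\ln\Pr[\tau_c>t]$. The order is *$\lambda$-bounded* if:

1. the client times are independent and have continuous distributions;
2. the vector of times of $F\setminus C$ is independent of the client times;
3. $\Pr[\tau_f\le t]\le\lambda H_c(t)$ for all $f\in F$, $c\in C$ and $t$ with $H_c(t)<\infty$.

The distributions may depend on the instance, and the algorithm sees neither them nor the times. Since $H_c(t)\ge\Pr[\tau_c\le t]$, condition 3 holds whenever $\Pr[\tau_f\le t]\le\lambda\Pr[\tau_c\le t]$. The model includes the following orders.

- Every fixed client-first order is 0-bounded: draw the times from disjoint intervals.
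- A uniformly random order is 1-bounded.
- Suppose the client times are uniform in $[0,1]$ and all suppliers arrive as one adversarially ordered batch at an independent uniform time. This order is 1-bounded.
- In the *rate-$\lambda$ order*, for $F\cap C=\emptyset$, all times are independent exponentials, with rate 1 for clients and rate $\lambda$ for suppliers. It is $\lambda$-bounded, and it is uniform when $\lambda=1$.

Fix $\epsilon\in(0,1]$. Let $\Delta$ be the ratio between the largest and smallest nonzero distances in the input, and define

$$J_K=\epsilon^{-1}\min\{\log(2\Delta),\,K\log(2K)\}.$$

Our algorithms need no prior knowledge of $\Delta$ or $R^*$.

## 3 Approximation Algorithms for Interleaved Streams

We first describe the stream summary and then two ways to extract a solution from it. Proofs are in Appendices A and B.

### 3.1 The Stream Summary

#### 3.1.1 Representative Client Selection

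Algorithm 1 maintains the summary at a fixed scale $R\ge0$. An item that is both a client and a supplier is processed first as a client. An undefined entry $g(u,l)$ is treated as infinitely far away.

> **Algorithm 1: Summary at scale $R$**
>
> Start with representative set $U=\emptyset$ and $r=0$.
>
> **When a client $c$ arrives:**
> 1. If $d(c,U)>2R$, add $c$ to $U$ with weight $w_c=0$.
> 2. Let $\pi(c)$ be the earliest member of $U$ within distance $2R$ of $c$.
> 3. Increase $w_{\pi(c)}$ by one, and set $r=\max\{r,d(c,\pi(c))\}$.
>
> **When a supplier $f\in F_l$ arrives:** for each $u\in U$ with $d(u,f)<d(u,g(u,l))$, set $g(u,l)=f$.

Separately, we keep the first $\min\{k,|F_l|\}$ suppliers of each group as a *reserve*.

A representative $u$ is *late* if $\tau_{f(u)}<\tau_u$, and *timely* otherwise. Let $W$ be the total weight of the late representatives. These notions are used only in the analysis.

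**Lemma 1.** *Let $R\ge R^*$. Then (i) $u\mapsto f(u)$ is injective on $U$, so $|U|\le k$; (ii) $r\le2R$; and (iii) if $u$ is timely and $f(u)\in F_l$, then $d(u,g(u,l))\le R^*$ at the end of the stream.*

The next lemma is the only step of the upper bounds that uses the arrival model.

**Lemma 2.** *Fix $R\ge R^*$ and a $\lambda$-bounded order. If $F\cap C=\emptyset$, then every client $c$ satisfies*

$$\Pr[\pi(c)\text{ is late}]\le\lambda\Pr[c\in U],$$

*and hence $\mathbb E[W]\le\lambda k$. If $F$ and $C$ intersect, both bounds hold with $2\lambda$ in place of $\lambda$.*

#### 3.1.2 Radius Guessing

The *scales* are $0$ and $(1+\epsilon/2)^i$ for $i\in\mathbb Z$. Given a cap $K$, a scale *overflows* when it obtains $K+1$ representatives. A scale is *live* if it exceeds every scale that has overflowed. Although there are infinitely many live scales, few of them behave differently.

**Lemma 3.** *The summaries at all live scales can be maintained using $O(J_K)$ copies of Algorithm 1. A smallest live scale always exists. If $K$ balls of radius $R'$ cover the clients, then every scale $R\ge R'$ stays live.*

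We use cap $k$ for the clients. Let $\widehat R$ be the smallest scale that is at least $R^*$. This scale is determined by the instance, it stays live, and it satisfies $2\widehat R\le(2+\epsilon)R^*$.

### 3.2 Flow-based Supplier Selection

Fix a summary and a threshold $\rho\ge0$. Call $U'\subseteq U$ *$\rho$-assignable* if there is a map $\phi:U'\to[m]$ such that, with $n_l=|\phi^{-1}(l)|$,

$$d(u,g(u,\phi(u)))\le\rho\ \ \text{for all }u\in U',\qquad n_l\le\beta_l\ \ \text{for all }l,\qquad \sum_l\max\{\alpha_l,n_l\}\le k.$$

**Lemma 4.** *(i) A $\rho$-assignable set of maximum weight can be found in polynomial time. (ii) From any $\rho$-assignable set $U'$ and its map, we can construct a feasible set $S$ with $d(c,S)\le r+\rho$ whenever $\pi(c)\in U'$. (iii) At any scale $R\ge R^*$, the timely representatives form an $R^*$-assignable set.*

**Post-streaming stage.** Given an integer $z\ge0$, try every stored summary and every threshold $\rho$ that is 0 or one of its finite distances $d(u,g(u,l))$. Accept the pair if some $\rho$-assignable set has weight at least $|C|-z$. Return the solution of an accepted pair that minimizes $r+\rho$. If no pair is accepted, return any feasible subset of the reserve.

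**Theorem 1.** *Let $F\cap C=\emptyset$, and let the order be $\lambda$-bounded. The above deterministic one-pass algorithm stores $O(J_kmk)$ points and numbers, runs in polynomial time, and always returns a feasible set. For every $z\ge0$, this set is a $(3+\epsilon,z)$-solution with probability at least*

$$1-\frac{\lambda k}{z+1}.$$

Thus $z=\lfloor\lambda k/\delta\rfloor$ suffices for failure probability $\delta$. The summary does not depend on $z$ or $\lambda$.

If every nonempty optimal cluster has more than $z$ clients, then a $(3+\epsilon,z)$-solution serves *every* client within $(5+\epsilon)R^*$. Indeed, each such cluster has diameter at most $2R^*$ and contains a served client.

### 3.3 Serving Every Client

Suppose we are given a number $N$ such that $N$ balls of radius $R^*$ cover $F$. We can then keep a substitute within distance about $2R^*$ of every supplier. A substitute serves the clients of the original supplier within about $3R^*$. Certifying it through a representative, however, gives only $5R^*$. Lemma 2 avoids this loss: late representatives have few clients, so we can store those clients and test substitutes against them directly.

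**Streaming stage.** Fix $z$ in advance and extend the summary in two ways.

- Each representative $u$ keeps a list $L_u$ of the first $z$ clients assigned to it.
- For each group $l$, we apply the client rule of Algorithm 1 to the points of $F_l$, at all scales and with cap $N$. Let $D_l$ be the final representative set at the smallest live scale.

**Post-streaming stage.** The *pool* of a summary consists of its suppliers $g(u,l)$, the sets $D_l$, and the reserve. For a feasible subset $S$ of the pool, define

$$B(S)=\max_{u\in U}\begin{cases}\max_{c\in L_u}d(c,S),&w_u\le z,\\ r+d(u,S),&w_u>z.\end{cases}$$

Return a set minimizing $B(S)$ over all stored summaries and all such $S$.

**Theorem 2.** *Suppose that $N$ balls of radius $R^*$ cover $F$ and that the order is $\lambda$-bounded. The above deterministic one-pass algorithm stores $O(J_kk(m+z)+J_NmN)$ points and numbers and always returns a feasible set. With probability at least $1-2\lambda k/(z+1)$, this set serves every client within $(3+\epsilon)R^*$. Updates take polynomial time, and post-processing takes $(em(2+N/k))^k$ time up to a polynomial factor.*

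When $F=C$, the optimal solution itself shows that $N=k$ is valid.

**Corollary 1.** *In uniformly random order, fair range $k$-center has a one-pass $(3+\epsilon)$-approximation that succeeds with probability at least $1-\delta$. It stores $O(J_kk(m+k/\delta))$ points and numbers, and post-processing takes $(3em)^k$ time up to a polynomial factor.*

## 4 Lower Bounds

The following bounds apply to randomized one-pass algorithms with unlimited time and $s$ bits of memory between arrivals. The input is drawn from a finite universe known to the algorithm, and the output names at most $k$ items. Proofs are in Appendix C.

**Number of unserved clients.** Theorem 1 cannot be improved by allowing a worse ratio, a simpler metric, or a single group.

**Theorem 3.** *Fix $k,M\ge1$, $z\ge0$, $\lambda>0$ and $a\ge1$. For every algorithm there is an instance on the real line, with one group and $|F|=kM$, on which it finds an $(a,z)$-solution in the rate-$\lambda$ order with probability at most*

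$$\Big(1+\frac{\lambda}{z+1}\Big)^{-k}+\frac{k^2(s+1)}{|F|}.$$

*If $z\le(1-\gamma)\lambda k$ for some $\gamma\in(0,1)$, the same statement holds with the first term replaced by $e^{-bk}$, where $b>0$ depends only on $\lambda$ and $\gamma$.*

Put $x=\lambda k/(z+1)$. By Bernoulli's inequality, the first term is at most $1/(1+x)$. With $o(|F|/k^2)$ bits, the failure probability is therefore at least $x/(1+x)-o(1)$, while Theorem 1 achieves $x$. Failure probability $\delta$ thus requires $z+1\ge(1-\delta-o(1))\lambda k/\delta$.

The two theorems also locate a threshold at $\lambda k$. For $z\ge(1+\gamma)\lambda k$, the success probability is at least $\gamma/(1+\gamma)$. For $z\le(1-\gamma)\lambda k$, it is $e^{-\Omega(k)}+o(1)$.

**Approximation ratio.** The factor 3 is necessary in both algorithms. Part (i) below is a standard Index reduction. It applies for every $\lambda$, since client-first orders are 0-bounded.

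**Theorem 4.** *Let $a<3$.*

*(i) An algorithm that finds an $(a,z)$-solution with probability at least $2/3$ on every client-first stream needs $\Omega(|C|/(z+1))$ bits, even for $k=m=1$.*

*(ii) Let $k=2q+1$ with $q\ge1$, and let $M\ge2$. For every algorithm there is a fair range $k$-center instance, with two groups and $q(M+2)+1$ points, on which it finds an $a$-approximation in uniformly random order with probability at most $(2/3)^q+q(s+1)/M$.*

## 5 Conclusion

Under $\lambda$-bounded interleaving, one pass suffices for ratio $3+\epsilon$ and exact fairness. The cost is $\lambda k/\delta$ unserved clients at failure probability $\delta$, which is asymptotically optimal in small memory. For fair range $k$-center in uniformly random order, every client can be served, and the optimal small-memory ratio is 3 when post-processing time is unrestricted.

# Appendix

## A Proofs for the Stream Summary

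### A.1 Proof of Lemma 1

Distinct representatives are more than $2R\ge2R^*$ apart, so they cannot both lie within $R^*$ of one supplier. This proves (i). Claim (ii) follows from the definition of $\pi$.

If $u$ is timely, then $f(u)$ is processed as a supplier after $u$ enters $U$. (Ties between a client and a different item have probability zero.) Hence $d(u,g(u,l))\le d(u,f(u))\le R^*$, proving (iii). □

### A.2 Proof of Lemma 2

Fix a client $c$. Write $H=H_c$, $T=\tau_{\pi(c)}$, and $G_f(t)=\Pr[\tau_f\le t]$. Since $\tau_c$ has a continuous distribution, $H(\tau_c)$ is exponential with mean 1. As $T\le\tau_c$, the value $H(T)$ is finite almost surely.

*Step 1: a waiting-time identity.* We claim that

$$\mathbb E[H(T)]=\Pr[c\in U].\tag{1}$$

Run Algorithm 1 without $c$. Let $\sigma$ be the arrival time of the first representative within $2R$ of $c$ in this run, with $\sigma=H(\sigma)=\infty$ if there is none. Then $\sigma$ is independent of $\tau_c$.

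The two runs agree before time $\tau_c$. If $\tau_c<\sigma$, then $c$ becomes a representative and $T=\tau_c$. If $\tau_c>\sigma$, then it does not, and $T=\sigma$. An exponential variable $X$ with mean 1 satisfies $\mathbb E\min\{X,h\}=1-e^{-h}$. Therefore

$$\mathbb E[H(T)\mid\sigma]=1-e^{-H(\sigma)}=\Pr[\tau_c<\sigma\mid\sigma]=\Pr[c\in U\mid\sigma].$$

Taking expectations proves (1).

*Step 2: the case $F\cap C=\emptyset$.* The client times determine $\pi(c)$ and $T$, and they are independent of the supplier times. Conditioning on them and applying Definition 1 gives

$$\Pr[\pi(c)\text{ is late}]\le\mathbb E\big[G_{f(\pi(c))}(T)\big]\le\lambda\,\mathbb E[H(T)]=\lambda\Pr[c\in U].$$

*Step 3: the general case.* A supplier may now be a client and influence the representatives. Call a time $t$ *small* if $H(t)<\infty$ and $\lambda H(t)\le1/2$. For small $t$ we have $G_f(t)\le1/2$, so

$$G_f(t)\le2\lambda H(t)\,(1-G_f(t)).\tag{2}$$

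Fix a client $u$ with $f=f(u)\ne u$; no other client can be late. Let $A$ be the event that $\tau_u$ is small and that, in the run without the item $f$, the client $u$ is the earliest representative within $2R$ of $c$. The pair $(A,\tau_u)$ is independent of $\tau_f$. We make two observations.

- Suppose that $\pi(c)=u$, that $\tau_f<\tau_u$, and that $\tau_u$ is small. Then $f$ is not a representative, because $u$ is one and $d(u,f)\le2R$. Deleting $f$ leaves the representatives unchanged, so $A$ holds.
- Suppose that $A$ holds and $\tau_f>\tau_u$. The two runs agree through time $\tau_u$, so $\pi(c)=u$.

Applying the first observation, then (2), and then the second observation gives

$$\begin{aligned}
\Pr[\pi(c)=u,\ u\text{ late},\ T\text{ small}]
&\le\mathbb E[\mathbf 1_A\,G_f(\tau_u)]\\
&\le2\lambda\,\mathbb E[\mathbf 1_A\,\mathbf 1\{\tau_f>\tau_u\}\,H(\tau_u)]\\
&\le2\lambda\,\mathbb E[\mathbf 1\{\pi(c)=u,\ T\text{ small}\}\,H(T)].
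\end{aligned}$$

Also, $\Pr[T\text{ not small}]\le2\lambda\,\mathbb E[\mathbf 1\{T\text{ not small}\}H(T)]$. Summing the first bound over $u$, adding the second, and using (1) yields $\Pr[\pi(c)\text{ is late}]\le2\lambda\Pr[c\in U]$.

Finally, $W$ counts the clients $c$ for which $\pi(c)$ is late, and $\sum_c\Pr[c\in U]=\mathbb E|U|\le k$ by Lemma 1. Summing over $c$ proves both bounds on $\mathbb E[W]$. □

### A.3 Proof of Lemma 3

If $K$ balls of radius $R'$ cover the clients, no $K+1$ clients are pairwise more than $2R'$ apart. Hence no scale $R\ge R'$ overflows, and all these scales stay live.

If scale 0 has not overflowed, the clients seen so far occupy at most $K$ locations, and every scale is live. Otherwise, all sufficiently small positive scales have overflowed and no sufficiently large scale has. In both cases there is a smallest live scale $R_0$.

We partition the live scales into intervals and store one copy of the summary per interval. Initially there is one interval. When a client arrives, we compute its distances to the representatives of each copy. We split the interval, duplicating its copy, wherever $2R$ crosses one of these distances. All scales in a resulting interval make identical decisions. After the update, we delete the intervals that are no longer live.

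Every boundary between surviving intervals is thus caused by a distance $D>2R_0$ between two clients seen so far. We now bound the number of such boundaries.

Let $U_0$ be the representative set at scale $R_0$. It has at most $K$ points, and every client seen so far is within $2R_0$ of it. Suppose $D>8R_0$. Then $D$ differs by at most $4R_0<D/2$ from a distance $D'$ between two points of $U_0$, so $2D'/3<D<2D'$. Let $y$ be the length of the longest edge on the path joining these points in a minimum spanning tree of $U_0$. Then $y\le D'\le Ky$.

Consequently, each relevant distance lies in $(2R_0,8R_0]$ or in one of at most $K-1$ intervals $[2y/3,\,2Ky]$. Each of these intervals accounts for $O(\epsilon^{-1}\log(2K))$ boundaries. Since all nonzero distances lie within a factor $\Delta$ of each other, the number of boundaries is also $O(\epsilon^{-1}\log(2\Delta))$. This gives $O(J_K)$ copies. The same count, with the new client added to $U_0$, bounds the number of copies during an update. □

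## B Proofs for the Selection Procedures

### B.1 Proof of Lemma 4

(i) Build a network with a source, a sink, an auxiliary node $v$, and a node for each representative and each group. Its arcs are as follows.

| Arc | Capacity | Profit |
|---|---|---|
| source $\to u$ | $1$ | $w_u$ |
| $u\to l$, if $d(u,g(u,l))\le\rho$ | $1$ | $0$ |
| $l\to$ sink | $\alpha_l$ | $0$ |
| $l\to v$ | $\beta_l-\alpha_l$ | $0$ |
| $v\to$ sink | $k-\sum_l\alpha_l$ | $0$ |

Amounts $n_l$ entering the group nodes can be routed to the sink exactly when $n_l\le\beta_l$ for all $l$ and $\sum_l\max\{0,n_l-\alpha_l\}\le k-\sum_l\alpha_l$. Thus the sets of representatives carrying integral flows are exactly the $\rho$-assignable sets. An integral flow of maximum profit can be computed in polynomial time.

(ii) Select the suppliers $g(u,\phi(u))$ for $u\in U'$, removing repetitions. In each group with fewer than $\alpha_l$ selected suppliers, add reserve suppliers until there are $\alpha_l$. This is possible because $\alpha_l\le\min\{k,|F_l|\}$. Group $l$ now has between $\alpha_l$ and $\max\{\alpha_l,n_l\}$ selected suppliers, so the resulting set $S$ is feasible. If $\pi(c)\in U'$, then $d(c,S)\le d(c,\pi(c))+\rho\le r+\rho$.

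(iii) Map each timely representative $u$ to the group of $f(u)$. Lemma 1(iii) gives the distance condition, and Lemma 1(i) gives $n_l\le|S^*\cap F_l|$. Since $S^*$ is feasible, $\max\{\alpha_l,n_l\}\le|S^*\cap F_l|\le\beta_l$. Summing over $l$ gives the remaining condition. □

### B.2 Proof of Theorem 1

Each copy stores $O(mk)$ points and numbers, so Lemma 3 gives the space bound. Post-processing solves at most $mk+1$ flow problems per copy. By Lemma 4(ii), every accepted pair yields a feasible set that serves all but $z$ clients within $r+\rho$. This holds at every scale and for every order.

Consider the scale $\widehat R$. By Lemma 2 and Markov's inequality,

$$\Pr[W>z]=\Pr[W\ge z+1]\le\frac{\lambda k}{z+1}.$$

Suppose $W\le z$. By Lemma 4(iii), the timely representatives form an $R^*$-assignable set of weight at least $|C|-z$. This set is also $\rho$-assignable for the largest candidate threshold $\rho\le R^*$. That pair is accepted and has

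$$r+\rho\le2\widehat R+R^*\le(3+\epsilon)R^*.$$

The algorithm chooses an accepted pair whose value is no larger. □

### B.3 Proof of Theorem 2

The space bound follows from Lemma 3, applied once to the clients and once to each group. Each pool has at most $m(2k+N)$ suppliers, and hence at most $(em(2k+N)/k)^k$ subsets of size at most $k$. The reserve ensures that one of them is feasible.

For every summary, $B(S)\ge\max_{c\in C}d(c,S)$. Indeed, if $w_u\le z$, then $L_u$ contains all clients assigned to $u$. Otherwise the triangle inequality applies. It therefore suffices to exhibit a summary and a feasible subset $S$ of its pool with $B(S)\le(3+\epsilon)R^*$.

Use the summary at scale $\widehat R$. By Lemma 2 and Markov's inequality, $W\le z$ with probability at least $1-2\lambda k/(z+1)$. Assume this event. Then every representative of weight greater than $z$ is timely.

Since $N$ balls of radius $R^*$ cover $F_l$, the scale $\widehat R$ stays live in the process for group $l$. The smallest live scale is no larger, so every supplier of $F_l$ is within $2\widehat R$ of $D_l$.

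Replace each $f\in S^*\cap F_l$ by a pool member $f'\in F_l$ as follows.

- If $f=f(u)$ for a timely representative $u$, set $f'=g(u,l)$. By Lemma 1, this $u$ is unique and $d(u,f')\le R^*$. Hence $d(f,f')\le2R^*$.
- Otherwise, let $f'$ be a nearest member of $D_l$. Then $d(f,f')\le2\widehat R$.

If replacements coincide, add reserve suppliers until each group has as many selected suppliers as in $S^*$. This is possible because $|S^*\cap F_l|\le\min\{k,|F_l|\}$. The resulting set $S$ is feasible.

Every client satisfies $d(c,S)\le R^*+2\widehat R$, which bounds the terms of $B(S)$ with $w_u\le z$. If $w_u>z$, then $u$ is timely, so $r+d(u,S)\le2\widehat R+R^*$. Hence $B(S)\le(3+\epsilon)R^*$.

Corollary 1 follows by taking $N=k$, $\lambda=1$ and $z=\lfloor2k/\delta\rfloor$. □

## C Proofs of the Lower Bounds

We construct random instances. A bound on the average success probability then holds for at least one fixed instance. The following lemma says that an algorithm rarely remembers an item whose importance becomes clear only later.

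**Lemma 5.** *Let $Q=2kM$. Let $X_1,\dots,X_M\in[Q]$ and $I\in[M]$ be independent and uniform. Suppose a stream contains $M$ candidate items, the $i$th identified by $(i,X_i)$, and a fixed positive number of revealing items determined by $I$. Suppose that the other items and all arrival times are jointly independent of $(X,I)$. Then, for any algorithm with $s$ bits of memory,*

$$\Pr[\text{candidate }I\text{ precedes every revealing item and is output}]\le\frac{s+1}{M}.$$

*Proof.* Condition on the algorithm's random bits, the arrival times, and the other items. Let $E\subseteq[M]$ index the candidates that precede the first revealing item, and condition also on $X_i$ for $i\notin E$.

The memory state $Y$ just before the first revealing item is a function of $(X_i)_{i\in E}$. The output is a function of $(Y,I)$. Let $\Lambda_i(y)$ be the set of labels $x$ such that $(i,x)$ is output when $Y=y$ and $I=i$. Then $|\Lambda_i(y)|\le k$.

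For each fixed state $y$, let $Z_y=|\{i\in E:X_i\in\Lambda_i(y)\}|$. By independence,

$$\mathbb E[2^{Z_y}]\le(1+k/Q)^M\le e^{1/2}<2.$$

There are at most $2^s$ states, so $\mathbb E[2^{Z_Y}]\le\sum_y\mathbb E[2^{Z_y}]\le2^{s+1}$. Jensen's inequality gives $\mathbb E[Z_Y]\le s+1$. Since $I$ is uniform and independent of the labels, the probability in question equals $\mathbb E[Z_Y]/M$. □

### C.1 Proof of Theorem 3

Use one group with range $[0,k]$. Place $kM$ sites on the line at spacing $2a+4$, and divide them into $k$ blocks of $M$ sites. For each site $p$, put a supplier at $p+X_p/Q$, where the labels $X_p\in[Q]$ are independent and uniform. In each block, independently choose a uniform site $p$ and put $t$ clients at $p-1$. We specify $t$ below. Call the supplier of the chosen site *special*.

The special suppliers show that $R^*\le2$. Each client is at distance at least $2a+2>aR^*$ from every supplier except the special supplier of its block.

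Call a block *bad* if its special supplier precedes all its clients. In the rate-$\lambda$ order, blocks are bad independently, each with probability $\lambda/(\lambda+t)$.

Apply Lemma 5 to each block, with its clients as the revealing items. Except with probability $k(s+1)/M=k^2(s+1)/|F|$, no special supplier of a bad block is output. In that case at least $tZ$ clients are unserved, where $Z\sim\mathrm{Bin}(k,\lambda/(\lambda+t))$ is the number of bad blocks.

For the first claim, take $t=z+1$. Success then requires $Z=0$, which has probability $(1+\lambda/(z+1))^{-k}$.

For the second claim, take $t=\lceil2\lambda/\gamma\rceil$. Then

$$\mathbb E[tZ]=\frac{\lambda k}{1+\lambda/t}\ge(1-\gamma/2)\lambda k.$$

Success requires $tZ\le(1-\gamma)\lambda k$. By Hoeffding's inequality, this has probability at most $\exp(-\gamma^2\lambda^2k/(2t^2))$. □

### C.2 Proof of Theorem 4

(i) In the Index problem, Alice holds $x\in\{0,1\}^M$, and Bob holds $i\in[M]$ and must output $x_i$. Any randomized one-way protocol with success probability $2/3$ uses $\Omega(M)$ bits [12].

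Take client locations $c_{j,b}$ and supplier locations $f_{j,b}$ for $j\in[M]$ and $b\in\{0,1\}$. Distinct locations of the same kind are at distance 2. Set $d(f_{j,b},c_{j,b})=3$, and let every other client–supplier distance be 1. This is a metric, because every two-step path between a client and a supplier contains a step of length 2.

Alice streams $z+1$ clients at each $c_{j,x_j}$ and sends the memory state. Bob streams $f_{i,0}$ and $f_{i,1}$. With $k=1$ we have $R^*=1$, and the only $(a,z)$-solution is $\{f_{i,1-x_i}\}$. Bob therefore learns $x_i$, so $s=\Omega(M)=\Omega(|C|/(z+1))$.

(ii) We first describe the universe of one block. It has sites $p_1,\dots,p_M$ and hubs $h_1,\dots,h_M$. Set $d(h_i,p_j)=1$ for $i\ne j$, and let all other distances among these points be 2. Distances in $\{1,2\}$ always form a metric. Attach a leaf $u_i$ to each $p_i$ by an edge of length 1, and extend the metric by shortest paths.

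The input of a block contains one item at each site $p_i$, identified by $(i,X_i)$ for an independent uniform label $X_i\in[Q]$. It also contains $h_I$ and $u_I$ for an independent uniform $I\in[M]$.

Take $q$ independent blocks and one isolated point, with distance 10 between different parts. The site items and hubs form a group with range $[2q,2q]$. The leaves and the isolated point form a group with range $[1,1]$. Selecting the isolated point, together with $h_I$ and the item at $p_I$ in each block, gives radius 1. Since the input has more than $k$ points, all at mutual distance at least 1, we have $R^*=1$.

A solution of radius below 3 must contain the isolated point, and therefore contains no leaf. The leaf $u_I$ is at distance at least 3 from every other input point except the item at $p_I$. The solution must therefore contain that item in every block.

In each block, independently with probability $1/3$, the item at $p_I$ precedes both $h_I$ and $u_I$. Apply Lemma 5 with these two points as the revealing items. The probability that the algorithm outputs such an early item in some block is at most $q(s+1)/M$. Outside this event, it succeeds only if no block has an early item, which has probability $(2/3)^q$. □

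## D Limitations and Future Work

**Limitations.** The guarantees require independent client arrival times and a bound on $\lambda$. Theorem 3 shows that the dependence on $\lambda$ is unavoidable in Theorem 1, but correlated client arrivals are not covered. Theorem 2 and Corollary 1 use post-processing time exponential in $k$. We do not claim that our memory bounds are optimal, and we report no experiments.

**Future work.** The main remaining question is whether Corollary 1 can be achieved in polynomial time. It would also be useful to determine how many clients must be lost when an adaptive adversary can bias each arrival by a bounded factor.
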